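# Worst-Case Consistency Shrinks the Effective Dimension: A Minimax-Optimal Generalization Bound for Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency regularization is meant to save labels. Yet the generalization bound behind MaxMatch charges the labeled sample for the complexity of the whole model class. We prove a uniform bound on the robust risk in which this complexity is multiplied by the worst-case inconsistency $\widehat R_U$ observed on unlabeled data. With $n_c$ classes, $K$ augmentations and a hypothesis class of dimension $d$, the labeled sample pays only for the effective dimension $d_{\mathcal B}+d\,\widehat R_U\log(Kn_c/\widehat R_U)$. Here $d_{\mathcal B}$ counts the augmentation sets that can be shattered as wholes, and it can be arbitrarily smaller than $d$. The $n_u$ unlabeled samples contribute a fast term $\tilde O(d/n_u)$. A matching lower bound determines the minimax excess risk of proper learners up to universal constants, logarithms included. For convolutional networks we obtain a bound that does not grow with $K$.

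## 1 Introduction

Annotation is often the most expensive part of training a classifier, and semi-supervised learning (SSL) tries to replace some of it with unlabeled data. A successful approach asks the model to predict the same class on an input and on its augmented copies. MaxMatch, due to Jiang et al. [1], enforces this on the least consistent of $K$ copies.

The main theorem of [1] bounds the robust risk by a labeled loss, a worst-case consistency loss and two Rademacher complexities. For networks with $W$ parameters, $n_l$ labeled samples and $n_u$ unlabeled samples, the resulting gap is $\tilde O(\sqrt{W/n_l}+K\sqrt{W/n_u})$.

Two difficulties remain. First, the consistency loss in [1] is multiplied by $C_1=1/(n_c\varepsilon\log\frac1{1-\varepsilon})$, while the cross-entropy between any two admissible outputs in $[\varepsilon,1-\varepsilon]^{n_c}$ is at least $1/C_1$. The stated bound is therefore never below one. This can be repaired with known tools. For a class of Natarajan dimension $d$, the zero-one decomposition of [2] and counting arguments as in [3], [4] give

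$$
R(f)\le \widehat R_L(f)+\widehat R_U(f)+O\left(\sqrt{\frac{d\log n_c}{n_l}}+\sqrt{\frac{d\log(Kn_c)}{n_u}}\right). \tag{1}
$$

Here $R$ is the robust risk, $\widehat R_L$ is the training error, and $\widehat R_U$ is the fraction of unlabeled inputs with an inconsistent copy. Second, even (1) asks for as many labels as supervised learning, however consistent the classifier is.

We remove the second difficulty as well. Let $\widehat R_L^{\mathcal B}$ be the worst-case training error over the augmentations. For $n_u\ge\max\{n_l,d\}$, we show that with high probability every $f$ in the class satisfies

$$
R(f)\le \widehat R^{\mathcal B}_L(f)+O\left(\sqrt{\frac{d_{\mathcal B}+d\,\widehat R_U(f)\log\frac{Kn_c}{\widehat R_U(f)}}{n_l}}+\frac{d\log(Kn_cn_u/d)}{n_u}\right).
$$

We make three contributions.

- We prove this bound, a variant in which $d$ is absent from the labeled term, and a variant that keeps the empirical terms of (1) and implies (1) (Theorem 1).
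- For convolutional networks we obtain the gap $\tilde O\big(\sqrt{(d_{\mathcal B}+W\widehat U)/n_l}+W/n_u\big)$, where $\widehat U$ is at most a constant times the MaxMatch consistency loss. The augmentation sets may be infinite (Theorem 2).
- We show that minimizing the bound is minimax optimal among proper learners, jointly in both dimensions, both sample sizes, $K$, $n_c$ and the inconsistency level. For $K\ge2$, improper learners can save at most the logarithms (Theorem 3).

## 2 Related Work

### 2.1 Consistency Regularization

Zhai et al. [2] split the robust risk into an accuracy term and a label-free stability term, and [1] builds on this split. Ashtiani et al. [4] use it to obtain proper learners in the realizable case, with a label complexity governed by the full VC dimension. Label savings are known under expansion assumptions [5] and for particular models [6]. Shao et al. [7] study learning under group invariances. For networks, covering the parameter space gives robust bounds that do not count perturbations [8]. We use that device in Theorem 2.

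### 2.2 Robust PAC Learning

Montasser et al. [9] showed that proper robust learning can fail for unbounded perturbation sets. They also introduced the binary version of $d_{\mathcal B}$. Montasser [10] and Hanneke and Shaeiri [11] recently found improper supervised binary learners whose sample complexity is linear in $d$. The excess risk in [11] is $O(\sqrt{\eta d/n_l}+d/n_l)$, where $\eta$ is the best robust risk in the class.

The closest work is that of Attias, Hanneke and Mansour [12]. They encode inconsistent predictions as undefined values of a partial concept [13], and we adopt this encoding. Their improper binary learner reaches risk $3\eta+\epsilon$ from $\tilde O(d_{\mathcal B}/\epsilon^2)$ labels. The optimal rate for its partial-concept subroutine is now known [14].

Unlike these guarantees for particular learners, our bounds hold simultaneously for every classifier in the class. They also replace $\eta$ in the excess risk by the inconsistency of the comparator, which is at most $\eta$ and can be zero under heavy label noise. They do not supersede [10], [11] when $K$ is extremely large, since a uniform bound must in general pay $\log K$.

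Our auxiliary lemmas adapt Dudley's random extraction and chaining arguments [15] and the ghost-sample method. Related tools for partial classes are the net theorem of [16] and the covering and chaining results of [17]. The lower bounds refine two constructions from [9]. An analogous logarithmic price for properness in ordinary agnostic learning appears in [18].

## 3 Model Formulation

We first treat general classes and derive a training objective from the bound. We then turn to convolutional networks.

### 3.1 Generalization Bound for General Models

Let $P$ be a distribution on $\mathcal X\times[n_c]$ with $n_c\ge2$. We observe $n_l$ labeled samples from $P$ and $n_u\ge n_l$ unlabeled samples from its marginal, all independent. Their empirical measures are $P_l$ and $P_u$, and $Pg$ denotes the expectation of $g$.

Each input has an uncertainty set $\mathcal B(x)$ containing $x$. Adding $x$ to the set can only increase the robust risk, so this convention loses nothing. Let $\mathcal F$ be a class of classifiers $f:\mathcal X\to[n_c]$. We assume the usual measurability conditions. Logarithms are natural, and $C,c>0$ are universal constants that may change between occurrences.

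**Definition 1 (Risks).** Let $e_f(x,y)=\mathbb I[f(x)\ne y]$ and

$$
h_f(x,y)=\begin{cases}e_f(x,y)&\text{if } f \text{ is constant on }\mathcal B(x),\\ \star&\text{otherwise.}\end{cases}
$$

Put $a_f=\mathbb I[h_f=1]$, $\iota_f=\mathbb I[h_f=\star]$ and $r_f=a_f+\iota_f$. Thus $r_f(x,y)=\sup_{x'\in\mathcal B(x)}\mathbb I[f(x')\ne y]$, and $\iota_f$ does not depend on $y$. The robust risk and the inconsistency are

$$R(f)=Pr_f,\qquad I(f)=P\iota_f .$$

The empirical quantities are $\widehat R_L(f)=P_le_f$, $\widehat R_L^{\mathcal B}(f)=P_lr_f$ and $\widehat R_U(f)=P_u\iota_f$.

Since $R(f)=Pa_f+I(f)$, labels are needed only for predictions that are both consistent and wrong. This already sharpens the Rademacher form of the bound in [1].

**Definition 2 (Consistent Rademacher Complexity).** For the labeled points $z_i=(x_i,y_i)$ and independent uniform signs $\sigma_i$, let

$$
Rad_L^{\wedge}=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1{n_l}\sum_{i=1}^{n_l}\min\{\sigma_ia_f(z_i),\sigma_ir_f(z_i)\}.
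$$

Let $Rad_U$ be the ordinary empirical Rademacher complexity of $\{\iota_f\}$ on the unlabeled sample.

**Proposition 1.** *For any $\mathcal F$ and $\mathcal B$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
R(f)\le\widehat R_L^{\mathcal B}(f)+\widehat R_U(f)+2Rad_L^\wedge+2Rad_U+3\sqrt{\frac{\log(4/\delta)}{2n_l}}+3\sqrt{\frac{\log(4/\delta)}{2n_u}}.
$$

The proof is in Appendix B. Because $a_f\le e_f\le r_f$, the quantity $Rad_L^\wedge$ never exceeds the ordinary complexity of $\{e_f\}$. A classifier is now credited with fitting a random sign only if it fits that sign on the whole uncertainty set. The corresponding dimension is the following.

**Definition 3 (Consistent Dimension).** The consistent dimension of $(\mathcal F,\mathcal B)$ is the largest $m$ for which some $z_1,\dots,z_m$ satisfy

$$\{0,1\}^m\subseteq\{(h_f(z_1),\dots,h_f(z_m)):f\in\mathcal F\}.$$

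Recall that the Natarajan dimension is the largest size of a set with two everywhere different labelings whose pointwise mixtures are all realized by $\mathcal F$. For two classes it is the VC dimension.

Let $d_{\mathcal B}$ and $d$ be positive integers bounding the consistent and Natarajan dimensions, respectively. A set shattered as in Definition 3 is also shattered by $\{e_f\}$. Hence one can always take $d_{\mathcal B}\le Cd\log n_c$, and $d_{\mathcal B}\le d$ for two classes.

For $A\ge e$ and $t\in[0,1]$, define a slow rate and a fast rate by

$$
\psi_{A,n}(t)=\sqrt{\frac{d\,t\log(A/t)}{n}},\qquad \beta_{A,n}=\frac dn\log\Big(A\max\Big\{1,\frac nd\Big\}\Big),
$$

with $\psi_{A,n}(0)=0$. Our main result is proved in Appendix C.

**Theorem 1 (Sharp Robust Generalization Bound for SSL).** *Suppose $|\mathcal B(x)|\le K+1$ for all $x$, where $K\ge1$. Fix $\delta\in(0,1)$ and $\gamma\in(0,1]$, and put*

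$$
A=eKn_c^2,\qquad A_0=en_c^2,\qquad \alpha=\sqrt{\frac{d_{\mathcal B}+\log(e/\delta)}{n_l}}.
$$

*With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies the following, where $\widehat R_U=\widehat R_U(f)$:*

$$
R(f)\le \widehat R_L^{\mathcal B}(f)+C\big[\alpha+\psi_{A,n_l}(\widehat R_U)+\beta_{A,n_u}\big], \tag{2}
$$

$$
R(f)\le \widehat R_L^{\mathcal B}(f)+(1+\gamma)\widehat R_U+\frac C\gamma\big[\alpha+\beta_{A,n_u}\big], \tag{3}
$$

$$
R(f)\le \widehat R_L(f)+\widehat R_U+C\big[\alpha+\psi_{A_0,n_l}(\widehat R_U)+\beta_{A_0,n_l}+\psi_{A,n_u}(\widehat R_U)+\beta_{A,n_u}\big]. \tag{4}
$$

**Remark 1.** The gap in (2) has three parts.

1. The term $\alpha$ is the cost of choosing among consistent classifiers. It carries no extra logarithm.
2. The term $\psi_{A,n_l}$ is the only place where $d$ meets the labeled sample. It vanishes with the observed inconsistency.
3. The term $\beta_{A,n_u}$ is the cost of verifying consistency. It needs no labels and decays at a fast rate.

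For example, take affine binary classifiers on $\mathbb R^D$, and let $\mathcal B(x)$ consist of the cyclic shifts of $x$. Then $d=D+1$. A classifier that is constant on $\mathcal B(x)$ takes the same value at the mean of $\mathcal B(x)$. These means lie on a line, so we may take $d_{\mathcal B}=2$. When $\widehat R_U=0$ and $n_u\ge d$, the gap is $O(n_l^{-1/2}+D\log n_u/n_u)$, whereas (1) contains $\sqrt{D/n_l}$.

**Remark 2.** Inequality (4) implies (1). Indeed $\psi(t)\le\psi(1)$, and $\beta\le2\psi(1)$ whenever $\psi(1)<1$ (Fact 1 in Appendix A).

Removing $d$ from the labeled terms altogether requires the worst-case labeled loss. To see this, take all binary functions on $\{z,x_1,\dots,x_{d-1}\}$ with $\mathcal B(x)=\{x,z\}$, so that $d_{\mathcal B}=1$. Let the input be uniform on the $x_i$, always with label 2. The classifier that predicts 2 on the labeled inputs and 1 elsewhere has $\widehat R_L=0$ and $I\le n_l/(d-1)$, but $R=1$.

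Inequalities (2) and (3) suggest the objective

$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\ \widehat R_L^{\mathcal B}(f)+\mathrm{pen}\big(\widehat R_U(f)\big),\qquad \mathrm{pen}(t)=\min\{2t,\,C\psi_{A,n_l}(t)\}, \tag{5}
$$

where $C$ is the constant in (2). The objective takes finitely many values, so a minimizer exists. It is a zero-one version of MaxMatch in which the worst case is also taken on labeled data and the consistency penalty is concave. It does not require knowledge of $d_{\mathcal B}$.

### 3.2 Generalization Bound for Convolutional Neural Networks

Let a network output a probability vector $p_\theta(x)$, and let $f_\theta(x)$ be its most probable class. Suppose that $\theta$ ranges over a subset $\Theta$ of a ball of radius $r_0$ for some norm on $\mathbb R^W$, and that

$$
\|p_\theta(x)-p_{\theta'}(x)\|_\infty\le\Lambda\|\theta-\theta'\|\quad\text{for all }x\in\mathcal X. \tag{6}
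$$

The convolutional networks of [1], followed by a softmax, satisfy (6) with $\Lambda=\chi(1+\nu+r_0/L_N)^{L_N}$; see [1, Appendix D] and [19]. Here $L_N$ is the depth, $\chi$ bounds the norms of inputs and their augmentations, and $1+\nu$ bounds the operator norms at initialization. The parameter norm is the sum of the layers' operator norms, and the ball is centered at the initialization.

Say that $\theta$ is *$\kappa$-confident of class $k$ at $x$* if $p_\theta^{(k)}(x')\ge\kappa$ for all $x'\in\mathcal B(x)$. Let $\widehat L(\theta)$ be the fraction of labeled samples at which $\theta$ is not $\frac23$-confident of the true class. Let $\widehat U(\theta)$ be the fraction of unlabeled samples at which it is not $\frac23$-confident of any class.

**Theorem 2 (Robust Generalization Bound for Networks).** *Assume (6), and allow the sets $\mathcal B(x)$ to have any cardinality. Let $d_{\mathcal B}$ bound the consistent dimension of $\{f_\theta\}$, and put*

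$$
H=W\log(1+24r_0\Lambda),\qquad \alpha'=\sqrt{\frac{\min\{d_{\mathcal B},H\}+\log(e/\delta)}{n_l}}.
$$

*With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
R(f_\theta)\le\widehat L(\theta)+\min\left\{2\widehat U(\theta),\,C\sqrt{\frac{H\widehat U(\theta)}{n_l}}\right\}+C\Big(\alpha'+\frac H{n_u}\Big).
$$

*Moreover, with $\ell_{\rm CE}(p',p)=-\sum_kp_k\log p'_k$,*

$$
\widehat U(\theta)\le\frac1{\log(3/2)}\cdot\frac1{n_u}\sum_{i=1}^{n_u}\sup_{x'\in\mathcal B(x_i^u)}\ell_{\rm CE}\big(p_\theta(x'),p_\theta(x_i^u)\big). \tag{7}
$$

The proof is in Appendix D.

**Remark 3.** Compared with [1, Theorem 2], the factor $K$ disappears and the unlabeled rate improves from $\sqrt{W/n_u}$ to $W/n_u$. In the labeled term, $W$ is replaced by $\min\{d_{\mathcal B},W\}+W\widehat U$, up to logarithms. The predicted probabilities need not be bounded away from zero.

## 4 Optimality

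We now ask whether a different bound or a different learner could do better.

**Definition 4 (Minimax Excess Risk).** For $s\in[0,1]$, let

$$
\mathfrak M(s)=\sup_{(\mathcal X,\mathcal F,\mathcal B)}\ \inf_{\hat f}\ \sup_{P,\ f^*\in\mathcal F:\ I(f^*)\le s}\big\{\mathbb ER(\hat f)-R(f^*)\big\}.
$$

The outer supremum is over problems with $n_c$ classes, $|\mathcal B(x)|\le K+1$, Natarajan dimension at most $d$ and consistent dimension at most $d_{\mathcal B}$. The infimum is over possibly randomized *proper* learners, meaning those with output in $\mathcal F$. Define $\mathfrak M_{\rm all}(s)$ in the same way, allowing any classifier as output.

**Theorem 3 (Minimax Rate).** *For all $1\le d_{\mathcal B}\le d$, $K\ge1$, $n_c\ge2$, $n_u\ge n_l\ge1$ and $s\in[0,1]$, with $A=eKn_c^2$,*

$$
\mathfrak M(s)\asymp\min\left\{1,\ \sqrt{\frac{d_{\mathcal B}}{n_l}}+\min\Big\{s,\sqrt{\frac{d\,s\log(A/s)}{n_l}}\Big\}+\beta_{A,n_u}\right\}.
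$$

*The implied constants are universal, and the learner (5) attains this rate without knowing $s$. If $K\ge2$, then also*

$$
\mathfrak M_{\rm all}(s)\ge c\min\left\{1,\ \sqrt{\frac{d_{\mathcal B}}{n_l}}+\min\Big\{s,\sqrt{\frac{ds}{n_l}}\Big\}+\frac d{n_u}\right\}.
$$

The proof is in Appendix E.

**Remark 4.** Theorem 3 limits generalization bounds of every form. Let $U(f)$ be any statistic with $\mathbb E\sup_f(R(f)-U(f))\le0$ for all $P$. Suppose that $\mathbb EU(f)\le R(f)+\Delta$ whenever $I(f)\le s$. Minimizing $U$ gives a proper learner with excess risk at most $\Delta$. In the worst case over classes, therefore, $\Delta\ge\mathfrak M(s)$. The smaller of (2) and (3) attains this order.

## 5 Conclusion

Worst-case consistency reduces the dimension that the labeled sample must pay for. We quantified this reduction in a uniform bound, proved that the resulting rate is optimal for proper learners, and gave a version for convolutional networks that does not grow with the number of augmentations. The results are statistical, and we do not claim that (5) can be minimized efficiently. For improper learners, a logarithmic gap remains between our upper and lower bounds.

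## Appendix A: Preliminaries

Let $A\ge e$ and $v\ge1$. A family of maps into $\{0,1,\star\}$ has *growth $(A,v)$* if it realizes at most $(Am/v)^v$ star-free patterns on every sequence of $m\ge v$ points. Sauer's lemma, applied to the star-free patterns, gives the first property we need.

**(P1)** On $m$ points, $\{h_f\}$ realizes at most $\sum_{i\le d_{\mathcal B}}\binom mi$ star-free patterns. In particular, it has growth $(e,d_{\mathcal B})$.

By [20], a class of Natarajan dimension at most $d$ realizes at most $\sum_{i\le d}\binom mi\binom{n_c}2^i\le(emn_c^2/(2d))^d$ labelings of $m\ge d$ points. The uncertainty sets of $m$ inputs contain at most $2Km$ points. In the setting of Theorem 1, it follows that $\{e_f\}$ has growth $(A_0,d)$ and that:

**(P2)** The classes $\{r_f\}$ and $\{\iota_f\}$ have growth $(A,d)$.

**Fact 1.** *Write $\psi=\psi_{A,n}$ and $\beta=\beta_{A,n}$, and let $t,t'\in[0,1]$.*

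1. *The function $\psi$ is concave and nondecreasing. If $t\le bt'$ with $b\ge1$, then $\psi(t)\le\sqrt b\,\psi(t')$.*
2. *We have $\psi(t)\le\sqrt{t\beta}+\beta$.*
3. *If $\psi(t)<t$, then $\beta\le2\psi(t)$.*

*Proof.* The function $t\log(A/t)$ is concave and nondecreasing on $[0,1]$ and vanishes at zero. This gives part 1.

Let $t_0=\min\{1,d/n\}$, so that $t_0\le\beta$. For $t\ge t_0$ we have $\psi(t)^2\le t\beta$. For $t\le t_0$ we have $\psi(t)\le\psi(t_0)=\sqrt{t_0\beta}\le\beta$. This gives part 2.

If $\psi(t)<t$, then $\frac dn\log(A/t)=\psi(t)^2/t<\psi(t)<t$, and so $d/n<t$. Using $\log x\le\sqrt x$,

$$\beta=\tfrac dn\log(A/t)+\tfrac dn\log(tn/d)\le\psi(t)+\sqrt{td/n}\le2\psi(t).\qquad\square$$

**Lemma 1 (Packing).** *Let $h_1,\dots,h_N$ belong to a family of growth $(A,v)$. Let $Q$ be a distribution and $\epsilon\in(0,1]$. If $Q(h_i=\star)\le\epsilon/4$ for all $i$ and $Q(h_i\ne h_j)\ge\epsilon$ for all $i\ne j$, then $\log N\le31v\log(A/\epsilon)$.*

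*Proof.* Put $\ell=\log(A/\epsilon)\ge1$, $m=\lceil30v\ell/\epsilon\rceil$ and $\Pi=(Am/v)^v$. Then $\log\Pi\le v(\ell+\log(31\ell))\le6v\ell$, so $\Pi\le\frac12e^{\epsilon m/3}$.

Draw $m$ points from $Q$. Let $V$ count the $h_i$ that are star-free on these points. Let $V_2$ count the ordered pairs of such functions with equal patterns, including diagonal pairs. By Cauchy–Schwarz, $V^2\le\Pi V_2$. Also

$$\mathbb EV\ge N(1-\epsilon/4)^m\ge Ne^{-\epsilon m/3},\qquad \mathbb EV_2\le N+N^2e^{-\epsilon m}.$$

Hence $N^2e^{-2\epsilon m/3}\le\frac12e^{\epsilon m/3}(N+N^2e^{-\epsilon m})$. Rearranging gives $N\le e^{\epsilon m}\le e^{31v\ell}$. $\square$

**Lemma 2 (Deviations of Partial Functions).** *Suppose a family $\mathcal H$ realizes at most $\Pi\ge1$ star-free patterns on every sequence of at most $2n$ points. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Fix $p\in(0,1/2]$ and put $\ell=\log(2(n+1)\Pi/\delta)$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

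$$
\max\big\{P(h=1)-P_n(h\ne0),\ P_n(h=1)-P(h\ne0)\big\}\le2p\,P(h\ne0)+\frac{2\ell}{pn}.
$$

*Proof.* Take independent samples $(z_i)$ and $(z_i')$ of size $n$, with empirical measures $P_n$ and $P_n'$. Put $\lambda_+=\log(1+p)$ and $\lambda_-=-\log(1-p)$. Define

$$
G=\sup_he^{n[\lambda_+P_n'(h=1)-\lambda_-P_n(h\ne0)]}=\sup_h\prod_{i=1}^n\big(1+p\,\mathbb I[h(z_i')=1]\big)\big(1-p+p\,\mathbb I[h(z_i)=0]\big).
$$

Expand the product. Each term selects $j$ primed points and $k$ unprimed points. It equals $p^{j+k}(1-p)^{n-k}$ if $h$ is 1 on the former and 0 on the latter, and it vanishes otherwise.

By exchangeability, all $\binom{j+k}j$ patterns with $j$ ones on the selected points are equally likely to be realized by $\mathcal H$. Each is therefore realized with probability at most $\Pi/\binom{j+k}j$. Comparing falling factorials shows that $\binom nj\binom nk/\binom{j+k}j\le\binom{n+j}{j+k}$. Taking the supremum term by term gives

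$$
\mathbb EG\le\Pi\sum_{j=0}^n\sum_{k=0}^n\binom{n+j}{j+k}p^{j+k}(1-p)^{n-k}\le(n+1)\Pi,
$$

because each inner sum is a binomial tail probability.

By Jensen's inequality, this bound remains valid when either empirical measure in $G$ is replaced by $P$. Markov's inequality then shows that, with probability at least $1-\delta$, all $h$ satisfy

$$
\lambda_+P(h=1)\le\lambda_-P_n(h\ne0)+\frac\ell n,\qquad \lambda_+P_n(h=1)\le\lambda_-P(h\ne0)+\frac\ell n .
$$

The power series give $\lambda_-\ge p$ and $(1-p)\lambda_-\le p-p^2/2\le\lambda_+$. Thus $1-\lambda_+/\lambda_-\le p$, $\lambda_-/\lambda_+-1\le2p$ and $\lambda_+\ge p/2$. Divide the first inequality by $\lambda_-$ and the second by $\lambda_+$ to finish. $\square$

**Lemma 3 (Local Deviations).** *Let $\mathcal G$ be a class of binary functions of growth $(A,d)$. With probability at least $1-\delta$, every $g\in\mathcal G\cup(\mathcal G-\mathcal G)$ satisfies*

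$$
|(P-P_n)g|\le C\Big[\psi_{A,n}(P|g|)+\beta_{A,n}+\sqrt{\log(e/\delta)/n}\Big].
$$

*Proof.* We may assume $\log(e/\delta)\le n$. We use two standard results. Consider a class bounded by 1, with $Pg^2\le t\le1$, whose $L_2(Q)$ covering numbers are at most $(A/\epsilon)^v$ for all $Q$ and $\epsilon\in(0,1]$. Let $Z=\sup_g|(P-P_n)g|$. By [21, Corollary 5.1],

$$\mathbb EZ\le C\Big[\sqrt{vt\log(A/t)/n}+v\log(A/t)/n\Big].$$

By Talagrand's inequality [22], $Z\le C(\mathbb EZ+\sqrt{tx/n}+x/n)$ with probability at least $1-e^{-x}$.

Lemma 1 gives the covering condition for $\mathcal G\cup(\mathcal G-\mathcal G)$ with $v=Cd$. On this class, $Pg^2=P|g|$. Let $t_0=\min\{1,d/n\}$. For each integer $j\ge0$ with $2^{-j}\ge t_0$, apply the two results to $\{g:P|g|\le2^{-j}\}$ with $x=\log(e/\delta)+j$. The failure probabilities sum to less than $\delta$. Since $j\le\log_2n$ and $\frac dn\log(A2^j)\le\beta_{A,n}$, the bound at level $j$ is at most

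$$C\Big[\psi_{A,n}(2^{-j})+\beta_{A,n}+\sqrt{\log(e/\delta)/n}\Big].$$

Every $g$ lies in a level with $2^{-j}\le2\max\{P|g|,t_0\}$. Fact 1 and $\psi_{A,n}(t_0)\le\beta_{A,n}$ complete the proof. $\square$

## Appendix B: Proof of Proposition 1

Let $\Phi=\sup_f(Pa_f-P_lr_f)$. With an independent copy $(z_i')$ of the labeled sample,

$$\mathbb E\Phi\le\mathbb E\sup_f\frac1{n_l}\sum_i\big(a_f(z_i')-r_f(z_i)\big).$$

Swap $z_i$ and $z_i'$ whenever $\sigma_i=-1$, which preserves their joint law. Put $m_f(\sigma,z)=\min\{\sigma a_f(z),\sigma r_f(z)\}$. The $i$-th summand becomes $m_f(\sigma_i,z_i')+m_f(-\sigma_i,z_i)$, so $\mathbb E\Phi\le2\mathbb E\,Rad_L^\wedge$.

Changing one sample changes each of $\Phi$ and $Rad_L^\wedge$ by at most $1/n_l$. Two applications of McDiarmid's inequality give

$$\Phi\le2Rad_L^\wedge+3\sqrt{\log(4/\delta)/(2n_l)}$$

with probability at least $1-\delta/2$. The same argument on the unlabeled sample, with $\iota_f$ in place of both $a_f$ and $r_f$, bounds $\sup_f(I(f)-\widehat R_U(f))$. Add the two bounds and use $R(f)=Pa_f+I(f)$. $\square$

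## Appendix C: Proof of Theorem 1

The idea is to approximate $f$ at successively finer scales. At scales above $I(f)$, the required nets have size governed by $d_{\mathcal B}$. The dimension $d$ enters only through the remaining difference, whose mass is $O(I(f)+\alpha)$.

We may assume $\alpha\le1$, since the claims are otherwise trivial. We use a fixed number of high-probability events. Dividing $\delta$ among them changes only the constants.

**Step 1: chaining down to the inconsistency level.** Let $\rho(f,f')=P(h_f\ne h_{f'})$. Then

$$
P|r_f-r_{f'}|\le\rho(f,f'),\qquad P|e_f-e_{f'}|\le\rho(f,f')+I(f). \tag{8}
$$

Put $J=\lfloor\log_2(1/\alpha)\rfloor$ and $\mathcal F_j=\{f:I(f)\le2^{-j}\}$ for $0\le j\le J$. Let $N_j\subseteq\mathcal F_j$ be a maximal set with pairwise $\rho$-distances greater than $4\cdot2^{-j}$. These sets do not depend on the samples. For $j\le2$ they have at most one element. For $j>2$, (P1) and Lemma 1 give $|N_j|\le\exp(Cd_{\mathcal B}(j+1))$.

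For $f\in\mathcal F_j$, choose $\pi_jf\in N_j$ within distance $4\cdot2^{-j}$ of $f$. Let $j(f)$ be the largest $j\le J$ with $f\in\mathcal F_j$, and write $\pi f=\pi_{j(f)}f$. Since $2^{-j(f)}\le2\max\{I(f),\alpha\}$,

$$
\rho(f,\pi f)\le8(I(f)+\alpha). \tag{9}
$$

Let $g$ stand for either $r$ or $e$. By (8), the difference $g_{\pi_jf}-g_{\pi_{j-1}f}$ has second moment at most $13\cdot2^{-j}$. There are at most $\exp(Cd_{\mathcal B}(j+1))$ such differences at level $j$. Apply Bernstein's inequality to each, with failure probability $\exp(-C'(j+1)n_l\alpha^2)$ for a large constant $C'$. A union bound gives, simultaneously for all $f$ and $1\le j\le j(f)$,

$$
|(P-P_l)(g_{\pi_jf}-g_{\pi_{j-1}f})|\le C\Big[\alpha\sqrt{(j+1)2^{-j}}+(j+1)\alpha^2\Big].
$$

The single function at level 0 deviates by at most $C\alpha$, by Hoeffding's inequality. Sum over $j$ and use $(J+1)^2\alpha\le C$. For all $f$, we obtain

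$$
|(P-P_l)r_{\pi f}|+|(P-P_l)e_{\pi f}|\le C\alpha. \tag{10}
$$

**Step 2: bounding the remainder without $d$.** Fix $f'\in N=\bigcup_jN_j$ and put $g=r_{f'}$. Define two partial functions:

- $h_f^0$ equals $h_f$ where $g=0$, and equals 0 elsewhere.
- $h_f^1$ equals $1-h_f$ where $g=1$, and equals 0 elsewhere. Here $1-\star=\star$.

Checking the cases $g=0$ and $g=1$ shows that

$$a_f-g=\mathbb I[h_f^0=1]-\mathbb I[h_f^1\ne0],\qquad r_f-g=\mathbb I[h_f^0\ne0]-\mathbb I[h_f^1=1].$$

Therefore

$$
Pa_f-P_lr_f=(P-P_l)g+\big[P(h_f^0=1)-P_l(h_f^0\ne0)\big]+\big[P_l(h_f^1=1)-P(h_f^1\ne0)\big]. \tag{11}
$$

A star-free pattern of $h_f^b$ is determined by a star-free pattern of $h_f$ on the points where $g=b$. By (P1), Lemma 2 applies to each family $\{h_f^b\}_f$ with $\Pi=(2en_l/d_{\mathcal B})^{d_{\mathcal B}}$. Apply it with $p=\gamma/18$, taking a union bound over $b\in\{0,1\}$ and $f'\in N$. The resulting logarithmic term satisfies

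$$
\frac\ell{n_l}\le C\,\frac{d_{\mathcal B}\log(2en_l/d_{\mathcal B})+d_{\mathcal B}(J+1)+\log(n_l+1)+\log(e/\delta)}{n_l}\le C\alpha.
$$

Now choose $f'=\pi f$. By (8) and (9),

$$P(h_f^0\ne0)+P(h_f^1\ne0)\le P|r_f-g|+I(f)\le9(I(f)+\alpha).$$

Thus (10) and (11) give $Pa_f-P_lr_f\le\gamma I(f)+C\alpha/\gamma$. Adding $I(f)$ yields

$$
R(f)\le\widehat R_L^{\mathcal B}(f)+(1+\gamma)I(f)+C\alpha/\gamma. \tag{12}
$$

We use this statement with the two parameter values $\gamma/3$ and 1.

**Step 3: bounding the remainder with $d$.** We claim that

$$
R(f)\le\widehat R_L^{\mathcal B}(f)+C\big[\alpha+\psi_{A,n_l}(I(f))\big]. \tag{13}
$$

If $I(f)\le\alpha+\psi_{A,n_l}(I(f))$, this follows from (12).

Otherwise $I(f)>\alpha$, so $P|r_f-r_{\pi f}|\le16I(f)$. Also $\psi_{A,n_l}(I(f))<I(f)$, so Fact 1 gives $\beta_{A,n_l}\le2\psi_{A,n_l}(I(f))$. By (P2) and Lemma 3,

$$|(P-P_l)(r_f-r_{\pi f})|\le C\big[\alpha+\psi_{A,n_l}(I(f))\big].$$

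Together with (10), this proves (13).

**Step 4: estimating the inconsistency.** Put $\zeta=\alpha+\beta_{A,n_u}$. Since $n_u\ge n_l$, Lemma 3 applied to $\{\iota_f\}$ gives

$$
I(f)\le\widehat R_U+C\big[\psi_{A,n_u}(I(f))+\zeta\big]. \tag{14}
$$

By Fact 1 and the AM–GM inequality, the last term is at most $\frac{\gamma'}{1+\gamma'}I(f)+C\zeta/\gamma'$ for every $\gamma'\in(0,1]$. Hence

$$
I(f)\le(1+\gamma')\widehat R_U+C\zeta/\gamma'. \tag{15}
$$

Use (12) and (15), both with parameter $\gamma/3$. Since $(1+\gamma/3)^2\le1+\gamma$, this proves (3).

Taking $\gamma'=1$ in (15) leaves two cases:

- **Case A:** $\widehat R_U\ge\zeta$, and then $I(f)+\alpha\le C\widehat R_U$.
- **Case B:** $\widehat R_U<\zeta$, and then $I(f)+\alpha\le C\zeta$.

In Case A, (2) follows from (13) and Fact 1. In Case B, it follows from (12) with parameter 1.

**Step 5: the ordinary labeled loss.** By (8) and (9), $t=P|e_f-e_{\pi f}|$ is at most $9(I(f)+\alpha)$. Lemma 3 for $\{e_f\}$, together with (10), gives

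$$Pe_f\le\widehat R_L(f)+C\big[\alpha+\psi_{A_0,n_l}(t)+\beta_{A_0,n_l}\big].$$

Add (14) and use $R(f)\le Pe_f+I(f)$. In Case A, Fact 1 lets us replace the arguments of both $\psi$ terms by $\widehat R_U$ at the cost of a constant. In Case B, it bounds both terms by $C(\zeta+\beta_{A_0,n_l})$. This proves (4). $\square$

The proofs of (2) and (3) use only (P1), (P2) and the fact that $\iota_f$ does not depend on the label. They therefore apply to any family of maps $h:\mathcal X\times[n_c]\to\{0,1,\star\}$ with these properties, with the risks defined from $h$ as in Definition 1.

## Appendix D: Proof of Theorem 2

Let $\widetilde\Theta\subseteq\Theta$ be a maximal set with pairwise distances at least $1/(12\Lambda)$. A volume comparison gives $|\widetilde\Theta|\le e^H$. For each $\theta$ there is a $\tilde\theta\in\widetilde\Theta$ whose output probabilities differ from those of $\theta$ by less than $1/12$ everywhere.

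Define $h_{\tilde\theta}(x,y)$ to be 0 if $\tilde\theta$ is $\frac7{12}$-confident of $y$ at $x$, to be 1 if it is $\frac7{12}$-confident of another class, and to be $\star$ otherwise.

Wherever it is not $\star$, this map agrees with $h_{f_{\tilde\theta}}$. The family also has at most $e^H$ members. Hence (P1) holds with a dimension of at most $\min\{d_{\mathcal B},1+2H\}$, and (P2) holds with $d=1$ and $A=e^{1+H}$. For these parameters,

$$\psi_{A,n_l}(t)\le\sqrt{(Ht+1)/n_l},\qquad \beta_{A,n_u}\le H/n_u+2\alpha'.$$

If $\theta$ is $\frac23$-confident of $k$ at $x$, then $\tilde\theta$ is $\frac7{12}$-confident of $k$ there. If $\tilde\theta$ is $\frac7{12}$-confident of $k$ at $x$, then $p_\theta^{(k)}>1/2$ on $\mathcal B(x)$, so $f_\theta=k$ on $\mathcal B(x)$. Consequently,

$$R(f_\theta)\le P(h_{\tilde\theta}\ne0),\qquad P_l(h_{\tilde\theta}\ne0)\le\widehat L(\theta),\qquad P_u(h_{\tilde\theta}=\star)\le\widehat U(\theta).$$

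Applying (2), and (3) with $\gamma=1$, to $\{h_{\tilde\theta}\}$ proves the risk bound.

For (7), suppose the supremum at $x$ is less than $\log(3/2)$. Write $p=p_\theta(x)$ and $p'=p_\theta(x')$ for $x'\in\mathcal B(x)$. Jensen's inequality gives $\ell_{\rm CE}(p',p)\ge-\log\langle p,p'\rangle$, so $\langle p,p'\rangle>2/3$. Thus $p_k>2/3$ and $p'_{k'}>2/3$ for some $k,k'$. If $k\ne k'$, then $\langle p,p'\rangle\le p_k/3+1-p_k<5/9$, a contradiction. So $\theta$ is $\frac23$-confident of $k$ at $x$. Every sample counted by $\widehat U$ therefore has worst-case loss at least $\log(3/2)$. $\square$

## Appendix E: Proof of Theorem 3

### E.1 Upper Bound

Let $U(f)$ be the objective in (5). Integrating the tail bounds (2) and (3), with $\gamma=1$, gives

$$\mathbb E\sup_f\big(R(f)-U(f)\big)\le C\big(\sqrt{d_{\mathcal B}/n_l}+\beta_{A,n_u}\big).$$

The penalty is concave and nondecreasing. If $I(f^*)\le s$, Jensen's inequality gives

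$$\mathbb EU(\hat f)\le\mathbb EU(f^*)\le R(f^*)+\mathrm{pen}(s).$$

Add these bounds, and note that the excess risk is always at most 1.

### E.2 A Testing Lemma and the First Term

It suffices to prove a lower bound for each of the three summands separately, truncated at 1. We use an Assouad-type argument.

**Lemma 4.** *Let $w$ be uniform on $[M]^k$, where $M\ge2$. Given $w$, let the data consist of independent observations. Suppose that, for each $i$, the observations have reference laws that do not depend on $w_i$, and that their $\chi^2$-divergences from these references sum to at most $\frac12\log M$ for every $w$. Then every estimator $v$ satisfies $\mathbb E|\{i:v_i\ne w_i\}|\ge k/7$.*

*Proof.* Fix $i$ and the other coordinates of $w$. Let $Q_b$ be the law of the data when $w_i=b$, and let $Q_0$ be the product of the references. Since $1+\chi^2$ is multiplicative over products, $1+\chi^2(Q_b\|Q_0)\le\sqrt M$. Applying Cauchy–Schwarz twice,

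$$\frac1M\sum_bQ_b(v_i=b)\le\frac{M^{1/4}}M\sum_b\sqrt{Q_0(v_i=b)}\le M^{-1/4}<\frac67.\qquad\square$$

For the first term, take $k=d_{\mathcal B}$, $\mathcal X=[k]$, $\mathcal B(x)=\{x\}$ and $\mathcal F=\{1,2\}^k$. Every classifier has zero inconsistency. Let $x$ be uniform, and let $y\in\{1,2\}$ equal $w_x$ with probability $(1+\tau)/2$.

The reference for coordinate $i$ makes the label at $i$ unbiased. The divergence is $\tau^2/k$ for a labeled observation and zero for an unlabeled one. Lemma 4 applies with $M=2$ and $\tau^2=\min\{1,k/(3n_l)\}$. Each wrong coordinate costs at least $\tau/k$. Every learner, proper or not, thus has worst-case excess risk at least $c\min\{1,\sqrt{d_{\mathcal B}/n_l}\}$.

### E.3 The Remaining Terms for Proper Learners

**The class.** Fix an integer $M\ge2$. Let $T=K(n_c-1)$, let $q\ge1$ be the largest integer with $M^{q-1}\le T$, and put $k=dq$. We have $T<M^q$ and $A\le4eT^2\le M^4T^2$. Hence $AM\le M^{7q}$, which gives

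$$
k\log M\ge\tfrac d7\log(AM). \tag{16}
$$

For each $i\in[k]$ and $b\in[M]$, create a separate cell consisting of a center $x_{i,b}$ and $K$ further points. The uncertainty set of every point is its cell. Split $[k]$ into $d$ blocks of size $q$.

For $w\in[M]^k$, let $f_w$ equal 1 everywhere, except at one non-central point in each cell $(i,w_i)$. At that point it takes a value in $\{2,\dots,n_c\}$. There are $T\ge M^{q-1}$ choices of point and value. Use them to encode injectively the other $q-1$ coordinates of $w$ in the block of $i$.

A value other than 1 at any point determines the corresponding block of $w$. A Natarajan-shattered set thus contains at most one point per block, so the Natarajan dimension is at most $d$. If $f_w$ is constant on a cell, its value there is 1, so the consistent dimension is zero. Among the centers, $f_w$ is inconsistent exactly at the points $x_{i,w_i}$.

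**The second term.** Let $s>0$ and $M=\lceil2/s\rceil$, so that $s/3\le1/M\le s$. Let the input be uniform on the $kM$ centers. The label lies in $\{1,2\}$. It equals 2 with probability $(1+\tau)/2$ at the points $x_{i,w_i}$, and with probability $1/2$ elsewhere. Then $I(f_w)=1/M\le s$, and

$$R(f_v)-R(f_w)=\frac{\tau}{2kM}\,|\{i:v_i\ne w_i\}|.$$

The reference for coordinate $i$ makes the labels at all $x_{i,b}$ unbiased. The divergence is $\tau^2/(kM)$ for a labeled observation and zero for an unlabeled one. Choose $\tau^2=\min\{1,kM\log M/(2n_l)\}$. By Lemma 4 and (16), the average excess risk is at least

$$\frac{\tau}{14M}\ge c\min\{s,\psi_{A,n_l}(s)\}.$$

**The third term.** Let $M\ge2$ be the least integer with $dM\log(AM)\ge56n_u$. Let every label be 1, and let the input be uniform on the centers other than the points $x_{i,w_i}$. Then $R(f_w)=I(f_w)=0$, and each wrong coordinate costs $1/(k(M-1))$.

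The reference for coordinate $i$ spreads mass $1/k$ evenly over all $M$ centers $x_{i,b}$. Each observation has divergence $1/(k(M-1))\le2/(kM)$. There are at most $2n_u$ observations, and (16) gives $4n_u/(kM)\le\frac12\log M$. By Lemma 4, the average excess risk is at least $1/(7m)$, where $m=M-1$.

If $M=2$, this is a constant. Otherwise, the minimality of $M$ gives $m\log(Am)<56\xi$, where $\xi=n_u/d$. If $\xi\le1$, then $m<56$, and the bound is again a constant. If $\xi>1$, then

$$\beta_{A,n_u}=\frac{\log(Am)+\log(\xi/m)}{\xi}\le\frac{57}m.$$

In every case the excess risk is at least $c\min\{1,\beta_{A,n_u}\}$. This completes the characterization of $\mathfrak M(s)$.

### E.4 The Remaining Terms for Arbitrary Learners

Take points $o_1,o_2$ and, for each $i\in[d]$, points $z_i,x_i^1,x_i^2$. Since $K\ge2$, we may set

$$\mathcal B(o_b)=\{o_b\},\qquad\mathcal B(z_i)=\{z_i,o_1\},\qquad\mathcal B(x_i^b)=\{x_i^b,z_i,o_b\}.$$

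For $w\in\{1,2\}^d$, let $f_w(o_b)=f_w(x_i^b)=b$ and $f_w(z_i)=w_i$. The Natarajan dimension is $d$. The consistent dimension is zero, because every uncertainty set contains a point whose value is the same for all $f_w$.

The distributions below put total mass $t\le1/3$ on the points $x_i^b$, and mass $(1-t)/2$ on each example $(o_b,b)$. A classifier $g$ that mislabels some $o_b$ has risk at least $1/3$, so it is no better than any $f_v$. Otherwise, $g$ is robustly correct at $(x_i^b,y)$ only if $y=b=g(z_i)$. It is then no better than any $f_v$ with $v_i=g(z_i)$ whenever $g(z_i)\in\{1,2\}$. We may therefore assume that the learner outputs some $f_v$, and apply Lemma 4 with $M=2$.

**The second term.** For $s>0$, take $t=s/3$ and spread it evenly over the $2d$ points $x_i^b$. Then $I(f_w)=t/2\le s$. The label at $x_i^b$ is $b$ with probability $(1+\tau\mathbb I[b=w_i])/2$, and $3-b$ otherwise.

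The reference makes the labels at $x_i^1$ and $x_i^2$ unbiased. The divergence is $t\tau^2/(2d)$ for a labeled observation and zero for an unlabeled one. Each wrong coordinate costs $t\tau/(4d)$. With $\tau^2=\min\{1,d/(2tn_l)\}$, the average excess risk is at least $t\tau/28\ge c\min\{s,\sqrt{ds/n_l}\}$.

**The third term.** Take $t=\min\{1/3,d/(6n_u)\}$, and put mass $t/d$ on each example $(x_i^{w_i},w_i)$. Then $R(f_w)=I(f_w)=0$.

The reference splits this mass evenly between $(x_i^1,1)$ and $(x_i^2,2)$. The divergence is $t/d$ per observation, and so at most $1/3$ in total. Each wrong coordinate costs $t/d$. The average excess risk is therefore at least $t/7\ge c\min\{1,d/n_u\}$.

Together with Section E.2, this proves the bound on $\mathfrak M_{\rm all}(s)$. $\square$
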